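# Unknown Kronecker Preconditioners: A Superlinear Lower Bound and a Nearly Dimension-Free Algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider first-order minimization of a function of a $d\times d$ matrix whose condition number becomes $\kappa$ after an unknown Kronecker-factored change of variables. Given the two factors, gradient descent needs $O(\kappa\log(1/\epsilon))$ steps. We ask whether a method that must learn the factors can do as well, up to logarithms, and prove two results. (i) It cannot. In dimension polynomial in $\kappa/\epsilon$, every randomized algorithm needs $\Omega(\kappa^{9/8}\log(1/\epsilon))$ queries, even with Hessian–vector products. (ii) The loss is at most polynomial in $\kappa$: $\widetilde O(\kappa^{3/2}\log(1/\epsilon))$ gradient queries suffice, with polylogarithmic dependence on the dimension and the original conditioning. When only one factor is present, the same method needs $\widetilde O(\kappa\log(1/\epsilon))$ queries. Adapting to a two-sided preconditioner is therefore polynomially harder than adapting to a one-sided one.

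## 1 Introduction

Matrix-valued parameters occur in multi-output regression, multiclass classification and most layers of a neural network. A general preconditioner for a $d\times d$ parameter has $d^4$ entries. Methods such as K-FAC (Martens and Grosse, 2015), Shampoo (Gupta et al., 2018) and PSGD (X.-L. Li, 2018) therefore keep one factor for the rows and one for the columns, and learn both during training. They aim to converge as if a good pair of factors had been supplied in advance.

In this paper we ask whether that aim is attainable in the most favorable setting, with exact gradients and a smooth, strongly convex objective. Suppose some Kronecker product reduces the condition number to $\kappa$ everywhere. With this product in hand, gradient descent takes $O(\kappa\log(1/\epsilon))$ steps and accelerated gradient descent takes $O(\sqrt\kappa\log(1/\epsilon))$.

There is good reason to expect that the slower rate survives when the factors are unknown. The Hessian at any single point is a preconditioner with condition number at most $\kappa^2$, and acceleration turns $\kappa^2$ into $\kappa$. If the unknown preconditioner is diagonal, the diagonal of that Hessian already suffices. If it is one-sided, a partial trace suffices.

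We show that the expectation fails for two factors. Every algorithm needs $\Omega(\kappa^{9/8}\log(1/\epsilon))$ queries in the worst case. No combination of momentum, randomization and curvature estimation matches even plain gradient descent with the best Kronecker preconditioner. We also give an algorithm with exponent $3/2$, so the optimal exponent lies in $[9/8,3/2]$. We do not determine its exact value.

### 1.1 Related Work and Contribution

Competing with the best preconditioner has mostly been studied for convex families. Kunstner et al. (2023) match gradient descent with the best diagonal preconditioner up to the square root of the number of variables. Gao et al. (2025) match it asymptotically over a convex set of preconditioners. For linear systems, Jambulapati et al. (2023) find near-optimal preconditioners in cones generated by an explicit dictionary. They show that Jacobi scaling at worst squares the optimal diagonal condition number, and they ask whether the cost of solving with a known diagonal scaling can be matched. We answer the Kronecker form of this question negatively for strongly convex functions, even against the unaccelerated benchmark.

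For Kronecker products, Morwani et al. (2024) relate Shampoo to approximation in Frobenius norm, and Z. Li (2026) studies the affine-invariant geometry of the family. Amsel et al. (2025) bound the number of matrix–vector products needed for structured approximation in Frobenius norm. These works concern approximating a fixed matrix. We know of no earlier oracle lower bound for our class that is superlinear in $\kappa$.

Our lower bound uses two established devices. The first hides a chain of random directions behind flat regions (Nemirovski and Yudin, 1983; Woodworth and Srebro, 2016; Carmon et al., 2020). The second uses rotational invariance to control adaptive matrix–vector products, as in Chewi et al. (2024). The new ingredient is a chain whose delay comes from both factors together. Our upper bound builds on Lyu et al. (2016), who show for tensor normal models that the population update of one factor recovers it up to scale, whatever the other factors are. We prove an approximate version for gradient oracles and use their polarization argument for concentration.

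**Notation.** We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean or Frobenius inner product and norm, and $\|X\|_P^2=\langle X,PX\rangle$. The operator norm is $\|\cdot\|_{\rm op}$, and $\operatorname{cond}$ is the ratio of extreme eigenvalues. The indicator vector of a set $S$ is $\mathbf 1_S$. The letters $c,C$ denote positive absolute constants that may change between occurrences.

**Organization.** §2 defines the problem and the algorithm. §3 states the results, §4 constructs the hard instance, and §5 discusses what remains open. All proofs are in the supplementary material.

## 2 Kronecker-Conditioned Functions

### 2.1 Oracle Model

For symmetric $A$ and $B$, let $A\otimes B$ be the operator $X\mapsto AXB$. The class $\mathcal F_d(\kappa,\Lambda)$ consists of the $C^2$ functions $f:\mathbb R^{d\times d}\to\mathbb R$ that satisfy the following condition.

**Condition 2.1 (Kronecker Conditioning).** There are $A,B\succ0$ such that $\Lambda^{-1}I\preceq A\otimes B\preceq\Lambda I$ and
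$$A\otimes B\preceq\nabla^2f(X)\preceq\kappa\,A\otimes B\qquad\text{for all }X.\tag{2.1}$$

An algorithm knows $d,\kappa,\Lambda$ but not $A,B$. A query is a pair $(X,X')$, and the answer is $f(X)$, $\nabla f(X)$ and $\nabla^2f(X)X'$. Queries may be adaptive, random and of any norm. Arithmetic is exact. An output $\hat X$ is *$\epsilon$-accurate* if
$$f(\hat X)-\min f\le\epsilon\,\{f(0)-\min f\}.$$

### 2.2 Estimation of the Factors

The basic step estimates the left factor of a function $h$ on $\mathbb R^{r_1\times r_2}$ that satisfies (2.1), given bounds $\lambda_-I\preceq A\otimes B\preceq\lambda_+I$. Put $\nu=\lceil\log_23\kappa\rceil$ and $\gamma_0=1/(5\nu+5)$.

For a current estimate $\hat A$, let $\tilde h(Z)$ be $h(\hat A^{-1/2}Z)$ minus its linear part at zero. Define
$$\operatorname{prox}_j(\Gamma)=\arg\min_Z\Big\{2^{-j}\tilde h(Z)+\tfrac12\|Z-\Gamma\|^2\Big\},$$
$$\Phi(\Gamma)=\sum_{j=0}^{\nu}\Big\{\Gamma-\tfrac12\operatorname{prox}_j(\Gamma)+\tfrac12\operatorname{prox}_j(-\Gamma)\Big\}.$$
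Draw $s$ fresh standard Gaussian matrices $\Gamma_i$. Let $\hat\Sigma$ be the symmetric part of $(sr_2)^{-1}\sum_i\Phi(\Gamma_i)\Gamma_i^\top$, and update
$$\hat A\leftarrow\hat A^{1/2}\big(\hat\Sigma+\tfrac{\gamma_0}4I\big)\hat A^{1/2}.\tag{2.2}$$
The procedure $\mathrm{Factor}(h)$ starts from $2\lambda_+I$ and applies (2.2) $\lceil(2/\gamma_0)\log(2\lambda_+/\lambda_-)\rceil$ times. The sample size $s$ is polylogarithmic and is fixed in Lemma S.4.

Algorithm 1 alternates this step on leading submatrices of doubling size. Arguments of $f$ are padded with zeros.

> **Algorithm 1.**
> 1. Set $r=1$ and $\hat B=1$.
> 2. Set $\hat A=\mathrm{Factor}\big(Z\mapsto f(Z\hat B^{-1/2})\big)$, with $Z\in\mathbb R^{r\times r}$. If $r=d$, go to step 4.
> 3. Let $r'=\min(2r,d)$. Set $\hat B=\mathrm{Factor}\big(Z\mapsto f(\hat A^{-1/2}Z^\top)\big)$, with $Z\in\mathbb R^{r'\times r}$. Set $r=r'$ and return to step 2.
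> 4. Run accelerated gradient descent from zero on $Z\mapsto f(\hat A^{-1/2}Z\hat B^{-1/2})$, with condition number $18\kappa^3$. Try each power of two in $[\kappa/2,6\kappa^2]$ as the smoothness constant. Return the best point in the original coordinates.

## 3 Theory of Query Complexity

### 3.1 Lower Bound

The following theorem is our main result.

**Theorem 3.1.** There are absolute constants $c,C>0$ such that the following holds whenever $\kappa\ge C$, $0<\epsilon\le c$ and $d\ge(\kappa/\epsilon)^C$. For every randomized algorithm that makes at most
$$c\,\kappa^{9/8}\log(1/\epsilon)$$
queries, there is a $C^\infty$ function in $\mathcal F_d(\kappa,\kappa^2)$ on which the output is $\epsilon$-accurate with probability at most $1/10$.

For constant $\epsilon$, both $d$ and $\Lambda$ can be taken polynomial in $\kappa$. The extra factor $\kappa^{1/8}$ therefore cannot be absorbed into logarithms of the other parameters.

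**Corollary 3.2.** Let $a<9/8$. No algorithm is $\epsilon$-accurate with probability $1/2$ on every $\mathcal F_d(\kappa,\Lambda)$ using $\kappa^a\operatorname{polylog}(\kappa d\Lambda/\epsilon)$ queries.

**Remark 3.3.** Exponent one is a natural barrier. Place any Hessian with spectrum in $[1,\kappa^2]$ on the first column of $X$, and place $\kappa I$ on the other columns. Then (2.1) holds with $A$ the square root of that Hessian and $B=I$. Classical hard instances embedded in this way give exponent one. No argument that remains valid after one full Hessian is revealed can give more, by the observation in §1. Theorem 3.1 thus also separates Hessian–vector products from a single Hessian evaluation.

### 3.2 Upper Bound

Here $\widetilde O$ hides powers of $\log(2\kappa d\Lambda)$.

**Theorem 3.4.** For $f\in\mathcal F_d(\kappa,\Lambda)$ and $\epsilon\le1/2$, with probability at least $9/10$, Algorithm 1 returns an $\epsilon$-accurate point after $\widetilde O(\kappa^{3/2}\log(1/\epsilon))$ value and gradient queries. If Condition 2.1 is known to hold with $B=I$, then $\widetilde O(\kappa\log(1/\epsilon))$ queries suffice.

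Together, the two theorems show that the rate of optimally preconditioned gradient descent is attainable, up to logarithms, with one unknown factor and unattainable with two.

## 4 The Hard Instance

Fix an even integer $w\ge2$ and put
$$K=w^8,\quad\ell=w^5,\quad\alpha=w^6,\quad L=\ell+2w,$$
$$b=\sqrt K/16,\quad M=\lfloor\tfrac14\log_2(1/\epsilon)\rfloor,\quad k=b(M+1).$$
We will take $K\asymp\kappa$. Three more parameters are chosen in order, each with a sufficiently large absolute exponent:
$$\delta=(\epsilon/K)^{C_1},\qquad n=\lceil(K/\epsilon)^{C_2}\rceil,\qquad d\ge(K/\epsilon)^{C_3}.$$

The instance is a sequence of $k$ segments. Crossing one takes $\ell$ queries, while the minimizer decays by at most a constant factor over $b$ segments. The product $\ell b\asymp w^9$ gives the exponent $9/8$.

### 4.1 The Factors and the Background

Call the first $R=2\ell nk$ rows *active*, and divide them into $k$ segments of $2\ell n$ rows. In each segment, independently, draw disjoint *cohorts* $E_1,\dots,E_\ell$ of $n$ rows uniformly at random. Put $E_0=\emptyset$. Let $S_t$ be the set of rows of the segment outside $E_1\cup\dots\cup E_t$, so that $|S_t|=(2\ell-t)n$. The matrix $A$ is diagonal, with entry $\alpha$ on cohort rows and $1$ on all other rows.

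Define the tridiagonal matrix $J\in\mathbb R^{L\times L}$ by
$$\|u\|_J^2=\|u\|^2+\ell^2\sum_{j<L}(u_{j+1}-u_j)^2.$$
Let $U$ be a Haar orthogonal $d\times d$ matrix, independent of the cohorts. With $N=\lfloor d/L\rfloor$ copies of $J$, set
$$W=U\operatorname{diag}(J,\dots,J,I)\,U^\top,\qquad B=(W^{-1}+K^{-1}I)^{-1},\qquad P=A\otimes B.$$
The *path vectors* $v_{\omega,1},\dots,v_{\omega,L}$ of an active row $\omega$ are the columns of $U$ that belong to the $\omega$-th copy of $J$.

The background operator $H_0$ multiplies each active row by $(\alpha+1)W$ and each other row by $K$. We have $\frac12I\preceq B\preceq KI$. Since $\|W\|_{\rm op}\le1+4\ell^2$, we also have $B\preceq W=B(I+W/K)\preceq6w^2B$. Hence
$$\tfrac12I\preceq P\preceq K^2I,\qquad P\preceq H_0\preceq12KP.\tag{4.1}$$
The background does not depend on the cohorts. Each query multiplies at most $2R\ll d$ vectors by $W$.

### 4.2 One Segment

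For a vector $a$ indexed by the rows of the segment and $u\in\mathbb R^L$, write
$$[a,u]=(\ell n)^{-1/2}\sum_{\omega,j}a_\omega u_j\,e_\omega v_{\omega,j}^\top.$$
Then $\langle[a,u],[a',u']\rangle=\langle a,a'\rangle\langle u,u'\rangle/(\ell n)$. Define windows and prefixes in $\mathbb R^L$ by
$$p_t=\frac{\sqrt L}{w}\mathbf 1_{\{t+1,\dots,t+w\}}\quad(0\le t\le\ell+w),$$
$$\pi_t=\frac{\mathbf 1_{\{1,\dots,t+w\}}}{\sqrt L}\quad(0\le t<\ell),\qquad\pi_\ell=\frac{\mathbf 1}{\sqrt L}.$$
For $0\le t\le\ell$, set
$$G_t=[\mathbf 1_{S_t},p_t]-(2\ell-t)\,[\mathbf 1_{E_t},p_t-p_{t+w}],\qquad\Xi_t=\frac{\ell}{2\ell-t}[\mathbf 1_{S_t},\pi_t].\tag{4.2}$$

The unit matrix $\Xi=\Xi_\ell$ will be the direction of low curvature, and every $G_t$ has inner product one with it. Averaging over a window keeps consecutive $G_t$ close in the norm dual to $\|\cdot\|_P$. It also makes the first term of $G_t$ predictable from the past. The random cohort cancels the predictable part in expectation. This correction is small in the dual norm because $A$ is large on its rows and $B$ is large on the difference of two windows.

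Finally, define
$$D_t=\Xi_t-\Xi_{t-1},\qquad a_t=\|\Xi_t\|^2+\frac{t+1}{\ell+1},\qquad F_t=a_tG_t-a_{t-1}G_{t-1}-D_t,$$
where objects with index $-1$ are zero. The $F_t$ allow us to remove almost all of the background curvature along $\Xi$ without exposing $\Xi$.

### 4.3 The Function

We now add the segment index $i$, and write $\Xi^{i}$ for the matrix $\Xi$ of segment $i$. The set $\mathcal Y_i$ of *links* consists of
$$\sqrt{K\ell}\,(G_{i,t}-G_{i,t-1})\quad(1\le t\le\ell),\qquad\sqrt{\alpha(\ell+1)}\,F_{i,t}\quad(0\le t\le\ell),$$
and, when $i>1$, the junction $\sqrt K(G_{i,0}-G_{i-1,\ell})$. Put $Z_i=\sqrt{2\alpha}\,G_{i,\ell}$.

An object with index $(i,t)$ has *time* $(i-1)(\ell+1)+t$. The junction has index $(i,0)$, and $Z_i$ has index $(i,\ell)$.

Write $y=\langle Y,X\rangle$ and $z_i=\langle Z_i,X\rangle$. Define an operator $H$ and a quadratic $q$ by
$$\langle X,HX\rangle=\|X\|_{H_0}^2+\sum_i\Big(\sum_{Y\in\mathcal Y_i}y^2-z_i^2\Big),\qquad q(X)=\tfrac12\langle X,HX\rangle-\langle G_{1,0},X\rangle.$$

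Fix a smooth even function $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[-1,1]$ and $0$ outside $[-2,2]$. Let $\psi''=\chi$ with $\psi(0)=\psi'(0)=0$, and put $\psi_\sigma(u)=\sigma^2\psi(u/\sigma)$. Thus $\psi_\sigma(u)=u^2/2$ for $|u|\le\sigma$. With $\rho=(1+\|X\|^2)^{1/2}$, the hard function is
$$f(X)=q(X)-\sum_i\chi\Big(\frac{z_i}{\delta\rho}\Big)\sum_{Y\in\mathcal Y_i}\psi_{\delta^3\rho}(y)+\sum_i\psi_{2\delta\rho}(z_i).\tag{4.3}$$
A link drops out of $f$ when both $y$ and $z_i$ are small. The concave term $-z_i^2$ appears only after all links of segment $i$ are fully switched on.

## 5 Discussion

Learning a two-sided preconditioner can cost more than acceleration gains. The exponent $9/8$ comes from three constraints in the construction. The windows require $\ell^2/w^2\lesssim\kappa$, the cohorts require $\ell w\lesssim\alpha$, and the background requires $\alpha w^2\lesssim\kappa$.

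Closing the gap between $9/8$ and $3/2$ remains open. Our hard functions are not quadratic, and their dimension is a large polynomial in $\kappa/\epsilon$. Theorem 3.1 therefore makes no claim about exact linear systems, or about methods that can afford a number of queries proportional to $d$.

# Supplementary Material

Section S.1 derives the theorems from four key lemmas, which are stated and proved in Section S.2. Section S.3 collects standard tools.

## S.1 Proof of Main Theorems

**Proof of Theorem 3.1.** We show that the minimizer of $q$ decays slowly along the segments, and then that the algorithm misses the last $b$ segments.

Let $C_0$ be the constant of Lemma S.2, and let $w$ be the largest even integer with $2C_0w^8\le\kappa$. By that lemma and (4.1), every realization of $f$ belongs to $\mathcal F_d(\kappa,\kappa^2)$, with factors $A/2$ and $B$.

*Slow decay.* Let $X^\circ$ minimize $q$. Put $\beta_i=\langle G_{i,0},X^\circ\rangle$ and $\Delta=-q(X^\circ)=\frac12\langle X^\circ,HX^\circ\rangle$.

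Let $\mathcal T_j(X)$ be the sum of the terms of $\langle X,HX\rangle$ that involve only rows of segments $j,\dots,k$. The other terms of $q$ depend on these rows only through $\langle G_{j,0},X\rangle$. Hence $X^\circ$ minimizes $\mathcal T_j$ subject to $\langle G_{j,0},X\rangle=\beta_j$.

Take $\vartheta=1-K^{-1/2}$ and the feasible point $\beta_j\sum_{i\ge j}\vartheta^{i-j}\Xi^{i}$. By Lemma S.1(c),
$$\mathcal T_j(X^\circ)\le\beta_j^2\,\{1+K(1-\vartheta)^2\}\sum_{m\ge0}\vartheta^{2m}\le2\sqrt K\,\beta_j^2.\tag{S.1}$$

The forms $\mathcal E_i$ of Lemma S.1(c) are nonnegative. Dropping them and applying Cauchy–Schwarz to the remaining links gives
$$\mathcal T_j(X^\circ)\ge\frac K2\sum_{i=j}^{k-1}(\beta_{i+1}-\beta_i)^2.$$
For $0\le i-j\le b$, it follows that $(\beta_i-\beta_j)^2\le4b\beta_j^2/\sqrt K=\beta_j^2/4$. Iterating, $\beta_i^2\ge4^{-(M+1)}\beta_1^2$ for all $i\le k$.

The inactive rows of $X^\circ$ vanish, so (S.1) gives $\Delta\le\sqrt K\beta_1^2$. Since $4^{-M}\ge\sqrt\epsilon$,
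$$\sum_{i>bM}\beta_i^2\ge\sqrt\epsilon\,\Delta/64.\tag{S.2}$$
Evaluating $q$ at $\Xi^{1}/(1+K)$ also shows that $\Delta\ge1/(4K)$.

*Passing from $q$ to $f$.* Both functions vanish at zero, have gradient $-G_{1,0}$ there, and have Hessian at least $P/2$. By Lemma S.1(a), their zero sublevel sets lie in a ball of radius $C$. On that ball, Lemma S.2 gives $|f-q|\le\epsilon\Delta$ for small $\epsilon$. In particular, $f(0)-\min f\le2\Delta$.

*The algorithm fails.* Fix a deterministic algorithm with fewer than $bM\ell$ queries, and count its output $\hat X$ as one more query. For $i>bM$, the time of $G_{i,0}$ is at least $bM(\ell+1)$. By Lemma S.3, with probability at least $9/10$,
$$|\langle G_{i,0},\hat X\rangle|\le\delta^4\|\hat X\|\qquad\text{for all }i>bM.$$

Suppose this event holds and $\hat X$ is $\epsilon$-accurate. Then $f(\hat X)\le0$, so $\|\hat X\|\le C$. Using $H\succeq P$, Lemma S.1(a) and (S.2),
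$$q(\hat X)-q(X^\circ)\ge\tfrac12\|\hat X-X^\circ\|_P^2\ge c\sum_{i>bM}\big(\langle G_{i,0},\hat X\rangle-\beta_i\big)^2\ge(c\sqrt\epsilon-\epsilon)\Delta.$$
Therefore $f(\hat X)-f(X^\circ)\ge(c\sqrt\epsilon-3\epsilon)\Delta>2\epsilon\Delta$ for small $\epsilon$. This contradicts $\epsilon$-accuracy.

Averaging over the seed extends the bound to randomized algorithms. Some realization of $f$ therefore has success probability at most $1/10$. Finally, $bM\ell=w^9M/16\ge c\kappa^{9/8}\log(1/\epsilon)$. ∎

**Proof of Theorem 3.4.** Restricting $f$ to a leading block preserves (2.1), with the corresponding principal submatrices of $A$ and $B$.

In the first call of $\mathrm{Factor}$, the right factor is a scalar. By Lemma S.4, each call returns a $3\kappa$-approximation of its left factor, up to scale. The next call therefore has a right factor with condition number at most $3\kappa$, and errors do not accumulate.

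In step 2 we may use $\lambda_-=1/(\Lambda\|\hat B\|_{\rm op})$ and $\lambda_+=\Lambda\|\hat B^{-1}\|_{\rm op}$, whose ratio is at most $3\kappa\Lambda^4$. Step 3 is symmetric. There are $O(\log2d)$ calls. By a union bound, all succeed with probability $9/10$ at a total cost of $\widetilde O(\kappa)$.

Let $b_{\min},b_{\max}$ be as in Lemma S.4 for the last call. The Hessians in step 4 have spectrum in $[b_{\min}/(3\kappa),\kappa b_{\max}]$. The ratio of the endpoints is at most $9\kappa^3$, and the upper endpoint lies in $[\kappa/2,3\kappa^2]$. One of the $O(\log2\kappa)$ runs thus has valid parameters, and Lemma S.6(b) gives the first claim.

If $B=I$, make one call on the whole matrix and take $\hat B=I$. Then $b_{\min}=b_{\max}$, so step 4 can be run with condition number $6\kappa^2$. ∎

## S.2 Proof of Key Lemmas

The first lemma contains the estimates that determine the exponent. Write $X^{(i)}$ for $X$ with all rows outside segment $i$ set to zero.

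**Lemma S.1.** In segment $i$, the following hold for every $X$.

(a) $\displaystyle\max_t\langle G_t,X\rangle^2+\ell\sum_{t=1}^\ell\langle G_t-G_{t-1},X\rangle^2\le C\|X^{(i)}\|_P^2$.

(b) $\displaystyle(\ell+1)\sum_{t=0}^\ell\langle F_t,X\rangle^2\le Cw\|X^{(i)}\|_P^2$.

(c) The form
$$\mathcal E_i(X)=\|X^{(i)}\|_{H_0}^2+\alpha(\ell+1)\sum_t\langle F_t,X\rangle^2-2\alpha\langle G_\ell,X\rangle^2$$
satisfies $\mathcal E_i(X)\ge\|X^{(i)}\|_P^2$ and $\mathcal E_i(\Xi)=1$. Moreover, $\langle G_t,\Xi\rangle=1$ for all $t$.

**Proof of Lemma S.1.** We first treat a single path and then sum over rows.

*One path.* Let $B_0=(J^{-1}+K^{-1}I)^{-1}$ and
$$\mathcal Q(u)=\ell\sum_{t=1}^{\ell+w}\langle p_t-p_{t-1},u\rangle^2=\frac{\ell L}{w^2}\sum_{t=1}^{\ell+w}(u_{t+w}-u_t)^2.$$
The last sum is at most $w^2\sum_j(u_{j+1}-u_j)^2$, and also at most $4\|u\|^2$. Since $L\le2\ell$ and $\ell^2/w^2=K$, we obtain $\mathcal Q(u)\le2\|u\|_J^2$ and $\mathcal Q(u)\le8K\|u\|^2$.

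Split $u=u'+u''$, with $u'=J^{-1}B_0u$ and $u''=K^{-1}B_0u$. Then $\|u'\|_J^2+K\|u''\|^2=\|u\|_{B_0}^2$. Consequently,
$$\mathcal Q(u)\le16\|u\|_{B_0}^2,\qquad\langle p_t-p_{t+w},u\rangle^2\le\frac{16w}{\ell}\|u\|_{B_0}^2,\qquad\langle p_t,u\rangle^2\le C\|u\|_{B_0}^2.\tag{S.3}$$
The second bound follows from the first by Cauchy–Schwarz. For the third, the average $\bar p$ of all the windows has norm at most $2$, and $\langle p_t-\bar p,u\rangle^2\le2\mathcal Q(u)$.

*Part (a).* Let $x_\omega\in\mathbb R^L$ hold the coordinates of row $\omega$ of $X$ along its own path vectors. Their span is invariant under $B$, so
$$\sum_\omega A_{\omega\omega}\|x_\omega\|_{B_0}^2\le\|X^{(i)}\|_P^2.$$
By Cauchy–Schwarz, for any set $S$ of rows in the segment,
$$\langle[\mathbf 1_S,u],X\rangle^2\le\frac{|S|}{\ell n}\sum_{\omega\in S}\langle u,x_\omega\rangle^2.\tag{S.4}$$

Put $V_t=(2\ell-t)[\mathbf 1_{E_t},p_t-p_{t+w}]$. Then
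$$G_t-G_{t-1}=[\mathbf 1_{S_t},p_t-p_{t-1}]-[\mathbf 1_{E_t},p_{t-1}]-V_t+V_{t-1}.$$
Using (S.3), (S.4) and the disjointness of the cohorts,
$$\begin{aligned}
\ell\sum_t\langle[\mathbf 1_{S_t},p_t-p_{t-1}],X\rangle^2&\le2\sum_\omega\mathcal Q(x_\omega)\le32\sum_\omega\|x_\omega\|_{B_0}^2,\\
\ell\sum_t\langle[\mathbf 1_{E_t},p_{t-1}],X\rangle^2&\le C\sum_\omega\|x_\omega\|_{B_0}^2,\\
\ell\sum_t\langle V_t,X\rangle^2&\le64\,\ell w\sum_{\omega\notin S_\ell}\|x_\omega\|_{B_0}^2.
\end{aligned}$$
On the rows in the last sum, $A_{\omega\omega}=\alpha=\ell w$. This proves the bound on the differences. The bound on $\langle G_0,X\rangle^2$ follows from (S.3) and (S.4). Telescoping and Cauchy–Schwarz extend it to every $G_t$.

*Part (b).* For $t\le t'$, direct calculation gives
$$\langle\Xi_t,\Xi_{t'}\rangle=\|\Xi_t\|^2=\frac\ell{2\ell-t}\|\pi_t\|^2.$$
The $D_t$ are therefore orthogonal, and
$$\langle D_t,\Xi\rangle=\|D_t\|^2=\|\Xi_t\|^2-\|\Xi_{t-1}\|^2\le Cw/\ell.$$
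The sequence $a_t$ increases from $a_{-1}=0$ to $a_\ell=2$ in steps of at most $Cw/\ell$. Hence $\sum_t(a_t-a_{t-1})^2\le Cw/\ell$. Now write
$$F_t=a_{t-1}(G_t-G_{t-1})+(a_t-a_{t-1})G_t-D_t.$$
Part (a) controls the first two terms, and Bessel's inequality controls the third.

*Part (c).* Since $\langle p_t,\pi_\ell\rangle=1$ and $E_t\cap S_\ell=\emptyset$, we have $\langle G_t,\Xi\rangle=1$. Thus $\langle F_t,\Xi\rangle=1/(\ell+1)$.

Telescoping gives $\Xi+\sum_tF_t=2G_\ell$. By Cauchy–Schwarz,
$$2\langle G_\ell,X\rangle^2\le\langle\Xi,X\rangle^2+(\ell+1)\sum_t\langle F_t,X\rangle^2,$$
with equality at $X=\Xi$. Therefore $\mathcal E_i(X)\ge\|X^{(i)}\|_{H_0}^2-\alpha\langle\Xi,X\rangle^2$, again with equality at $\Xi$.

Because $J\mathbf 1=\mathbf 1$, the matrix $\Xi$ is an eigenvector of $H_0$ with eigenvalue $\alpha+1$. It is also an eigenvector of $P$, with eigenvalue at most $1$. On its orthogonal complement, $H_0\succeq P$. Both claims follow. ∎

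The next lemma shows that the cutoffs preserve Kronecker conditioning.

**Lemma S.2.** We have $H\succeq P$. If $C_1$ is large enough, then for an absolute constant $C_0$ and every $X$,
$$\tfrac12P\preceq\nabla^2f(X)\preceq C_0KP,\qquad|f(X)-q(X)|\le(\epsilon/K)^2\rho^2.$$

**Proof of Lemma S.2.** The first claim follows from Lemma S.1(c). Parts (a) and (b), with $\alpha w\le K$, give
$$\sum_i\sum_{Y\in\mathcal Y_i}\langle Y,V\rangle^2\le CK\|V\|_P^2.\tag{S.5}$$
By (4.1) and Lemma S.1, every $Y$ and $Z_i$ has norm at most $CK^2$. Neither these bounds nor the number of links depends on $n$ or $d$.

Each correction in (4.3) has the form $\pm\rho^2e(u)$, where $u=(y,z_i)/\rho$ satisfies $\|u\|\le CK^2$, and
$$e(u)=\psi_{\delta^3}(u_1)\chi(u_2/\delta)\qquad\text{or}\qquad e(u)=\psi_{2\delta}(u_2).$$
Differentiate along a unit matrix $V$. Then $|\rho'|\le1$ and $\rho'^2+\rho\rho''=1$. With $g=(\langle Y,V\rangle,\langle Z_i,V\rangle)-\rho'u$,
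$$(\rho^2e)''=2e+2\rho'\,\nabla e\cdot g-\rho\rho''\,\nabla e\cdot u+g^\top\nabla^2e\,g.$$

We have $|\psi_\sigma'|\le2\sigma$ and $|\psi_\sigma(t)|\le2\sigma|t|$. For the first choice of $e$, the quantities $e$, $\nabla e$, $\partial_{12}e$ and $\partial_{22}e$ are therefore $O(\delta K^2)$. Also, $\partial_{11}e=\chi(u_1/\delta^3)\chi(u_2/\delta)$ vanishes unless $|u_1|\le2\delta^3$.

For the second choice, $e$ and $\nabla e$ are $O(\delta K^2)$, and $\partial_{22}e=\chi(u_2/(2\delta))$ vanishes unless $|u_2|\le4\delta$. Summing over the corrections,
$$\langle V,\nabla^2f\,V\rangle=\|V\|_{H_0}^2+\sum_i\Big(\sum_{Y\in\mathcal Y_i}\theta_Y\langle Y,V\rangle^2-\theta_i\langle Z_i,V\rangle^2\Big)+O(\delta k\ell K^6),$$
where the coefficients
$$\theta_Y=1-\chi\Big(\frac y{\delta^3\rho}\Big)\chi\Big(\frac{z_i}{\delta\rho}\Big),\qquad\theta_i=1-\chi\Big(\frac{z_i}{2\delta\rho}\Big)$$
lie in $[0,1]$. Choose $C_1$ so that the remainder is at most $1/4$ and the stated bound on $|f-q|$ holds. The upper Hessian bound then follows from (4.1) and (S.5).

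For the lower bound, consider the segments separately. If $\theta_i=0$, use $H_0\succeq P$ on segment $i$. If $\theta_i>0$, then $|z_i|>2\delta\rho$, so $\theta_Y=1$ for all $Y\in\mathcal Y_i$, and Lemma S.1(c) applies. On inactive rows use (4.1). The main term is thus at least $\|V\|_P^2$, and the remainder is at most $\frac14\le\frac12\|V\|_P^2$. ∎

The third lemma shows that each query advances by at most one unit of time.

**Lemma S.3.** Let a deterministic algorithm query $f$ at $(X_1,X_1'),\dots,(X_T,X_T')$, where $T\le bM\ell$. With probability at least $9/10$,
$$|\langle V,X_j\rangle|\le\delta^4\|X_j\|\tag{S.6}$$
for every $j\le T$ and every $V\in\{G_{i,t},D_{i,t}\}$ of time at least $j$.

**Proof of Lemma S.3.** We prove (S.6) in a game that discloses the instance on a fixed schedule. We then show that the game agrees with the real oracle.

*The schedule.* At the time of index $(i,t)$, disclose the following objects of segment $i$:

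- the cohort $E_t$;
- the vectors $v_{\omega,j}$ with $j\le t+w$;
- all path vectors of the rows in $E_t$;
- if $t=\ell$, all remaining path vectors.

Every $G_{i,t}$, $D_{i,t}$, link and $Z_i$ is determined by the disclosures up to its own time. Since $J$ is tridiagonal, $W$ maps a path vector disclosed by time $\tau$ to a known combination of those disclosed by time $\tau+1$.

For $t\ge1$, put $m_t=\mathbf 1_{S_{t-1}}-(2\ell-t+1)\mathbf 1_{E_t}$. From (4.2),
$$\begin{aligned}
G_t&=[m_t,p_t]+(2\ell-t)[\mathbf 1_{E_t},p_{t+w}],\\
D_t&=\frac{\ell\,[m_t,\pi_{t-1}]}{(2\ell-t)(2\ell-t+1)}+\frac\ell{2\ell-t}[\mathbf 1_{S_t},\pi_t-\pi_{t-1}].
\end{aligned}\tag{S.7}$$
In each line, the first term is $[m_t,u]$ for a fixed $u$ with $\|u\|\le CK$. The second term has norm at most $CK$ and uses only path vectors that are undisclosed before that time. The matrices $G_0$ and $D_0$ are entirely of the second kind.

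*The game.* Time zero is disclosed at the start. Let $\mathcal K\subset\mathbb R^d$ be the span of all vectors disclosed so far. Query $j$ is processed in three steps.

1. Take the active rows of $X_j$ and $X_j'$ one at a time. If a row is not in $\mathcal K$, let $x$ be its normalized component orthogonal to $\mathcal K$. Disclose the spectral projections $\Pi_\lambda x$ for the at most $L$ eigenvalues $\lambda$ of $W$, and enlarge $\mathcal K$.
2. Disclose time $j$.
3. Answer according to $f_j$. This is $f$ with all terms belonging to links or $Z_i$ of time greater than $j$ deleted, and with $\chi(z_i/(\delta\rho))$ replaced by $1$ for those $Z_i$.

After step 1, all active rows of the query lie in $\mathcal K$. After step 2, their images under $W$ are known. The answer is therefore determined by the disclosures. Throughout the game, $\dim\mathcal K\le Q:=LR(2T+1)$. Take $C_3$ large enough that $Q\le N/2$.

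*Terms of the first kind.* Suppose $(i,t)$ has time at least $j$. Condition on $U$ and on all cohorts of earlier time than $(i,t)$. Then $X_j$ is fixed, and $E_t$ is a uniform $n$-subset of $S_{t-1}$. In particular, $\mathbb Em_t=0$.

The sum of a vector $\zeta$ over a uniform subset of fixed size has variance at most $\|\zeta\|^2$. Hence
$$\mathbb E\langle[m_t,u],X_j\rangle^2\le4\ell\|u\|^2\|X_j\|^2/n.$$
Apply Chebyshev's inequality and a union bound over at most $2Tk\ell$ terms. For large $C_2$, with probability at least $19/20$, every such term is at most $\frac12\delta^4\|X_j\|$ in absolute value.

*Terms of the second kind.* Condition on all cohorts. We claim that, given the history, the law of $U$ is invariant under left multiplication by orthogonal matrices that fix $\mathcal K$ pointwise. This holds before any disclosure. A path vector is an equivariant function of $U$. The tuple $(\Pi_\lambda x)_\lambda$ is equivariant under the subgroup that also fixes $x$, and $x$ lies in its span. Lemma S.5 gives the claim by induction.

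It follows that, in computing the conditional law of $U^\top x$ in step 1, we may treat $x$ as uniform on the unit sphere of $\mathcal K^\perp$ and independent of $U$.

Each eigenspace of $W$ meets $\mathcal K^\perp$ in dimension at least $N/2$. The squared projection of a uniform unit vector in $\mathbb R^{d'}$ onto $m$ dimensions has mean $m/d'$ and variance at most $2m/d'^2$. Therefore
$$\mathbb P\{\|\Pi_\lambda x\|^2<N/(4d)\}\le16/N.$$
For any path vector $v$, we also have $\mathbb E\langle\Pi_\lambda x,v\rangle^2=\mathbb E\langle x,\Pi_\lambda v\rangle^2\le2/d$.

By Markov's inequality and a union bound, with probability at least $1-24Q^2/\sqrt N$, every normalized eigenvector disclosed in step 1 has inner product at most $N^{-1/4}$ in absolute value with every path vector.

These normalized eigenvectors are orthonormal. Indeed, each new $x$ is orthogonal to the earlier eigenvectors, and so are its spectral projections. Thus $\mathcal K$ is spanned by two orthonormal families: the eigenvectors and the disclosed path vectors. Their joint Gram matrix is at least $(1-QN^{-1/4})I\succeq\frac12I$ for large $C_3$.

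An undisclosed path vector $v$ is orthogonal to the second family, so
$$\|\operatorname{Proj}_{\mathcal K}v\|^2\le2Q/\sqrt N.$$
Apply this just after step 1 of query $j$. A term of the second kind with time at least $j$ has inner product with $X_j$ at most
$$CK\,(2LQ/\sqrt N)^{1/2}\,\|X_j\|$$
in absolute value. Since $Q$ does not depend on $d$, a large $C_3$ makes this at most $\frac12\delta^4\|X_j\|$ and makes the failure probability at most $1/20$. This proves (S.6) in the game.

*Agreement with the oracle.* A link of time greater than $j$ is a combination of matrices $G,D$ of time at least $j$, with coefficients of total size at most $CK$. Under (S.6), it satisfies $|y|<\delta^3\rho$ at $X_j$.

Likewise, every $Z_i$ of time greater than $j$ satisfies $|z_i|<\delta\rho$. This includes the $Z_i$ of any segment that contains such a link. All deleted terms therefore cancel in (4.3), and $f=f_j$ in a neighborhood of $X_j$. By induction on $j$, the game and the real interaction coincide whenever (S.6) holds in the game. ∎

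The last lemma analyzes the factor update.

**Lemma S.4.** Let $h$ on $\mathbb R^{r_1\times r_2}$ satisfy (2.1), with $r_1\le2r_2$, $\operatorname{cond}(B)\le3\kappa$ and $\lambda_-I\preceq A\otimes B\preceq\lambda_+I$. Rescale $A$ and $B$ reciprocally by a suitable scalar. Then the extreme eigenvalues of $B$ satisfy $b_{\min}\le1\le2b_{\max}$. With probability $1-\zeta$, $\mathrm{Factor}(h)$ returns $\hat A$ with
$$A\preceq\hat A\preceq3\kappa A$$
after $\kappa\operatorname{polylog}\{2\kappa r_2\lambda_+/(\lambda_-\zeta)\}$ gradient queries.

**Proof of Lemma S.4.** We study the population update first and then the sampling error. Let $b_1,\dots,b_{r_2}$ be the eigenvalues of $B$, and set
$$\Psi(x)=\sum_{j=0}^\nu\frac x{2^j+x},\qquad\varphi(a)=\frac1{r_2}\sum_i\Psi(ab_i).$$
Choose the scale so that $\varphi(1)=1$. Since $\Psi(1)>1$ and $\Psi(x)\le2x$, we get $b_{\min}\le1\le2b_{\max}$ and $b_{\max}\le2^\nu$.

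On $(0,2^\nu]$ we have $x\Psi'(x)\ge\gamma_0\Psi(x)$. For $x\le1$ this holds term by term. For $x\ge1$, the term with $2^j\in[x,2x)$ contributes at least $2/9$ to $x\Psi'(x)$, while $\Psi\le\nu+1$. Hence $\gamma=\varphi'(1)$ lies in $[\gamma_0,1]$.

*Population update.* Put $\tilde A=\hat A^{-1/2}A\hat A^{-1/2}$ and suppose $\tilde A\preceq I$, as holds initially. The Jacobian of $\operatorname{prox}_j$ is $(I+2^{-j}\nabla^2\tilde h)^{-1}$, evaluated at the proximal point. Inversion reverses the semidefinite order, so
$$\Psi(\tilde A\otimes B)\preceq\nabla\Phi\preceq\Psi(\kappa\tilde A\otimes B).$$
By Gaussian integration by parts, $\Sigma=r_2^{-1}\mathbb E\,\Phi(\Gamma)\Gamma^\top$ is the normalized partial trace of $\mathbb E\nabla\Phi$. Concavity of $\varphi$ then gives
$$\tilde A\preceq\varphi(\tilde A)\preceq\Sigma\preceq\varphi(\kappa\tilde A)\preceq(1-\gamma)I+\gamma\kappa\tilde A.$$

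If $\|\hat\Sigma-\Sigma\|_{\rm op}\le\gamma_0/4$, the new estimate $\hat A^+$ from (2.2) satisfies
$$A\preceq\hat A^+,\qquad\hat A^+-2\kappa A\preceq(1-\gamma/2)(\hat A-2\kappa A).$$
After the prescribed number of updates, $\hat A\preceq2\kappa A+\lambda_-I\preceq3\kappa A$.

*Sampling error.* The map $\Phi$ is odd and $(\nu+1)$-Lipschitz. Fix a unit vector $u$. Let $x,x'\in\mathbb R^{sr_2}$ concatenate the vectors $\Phi(\Gamma_i)^\top u/(\nu+1)$ and $\Gamma_i^\top u$, respectively. Then
$$4\langle x,x'\rangle=\|x+x'\|^2-\|x-x'\|^2.$$
Each of the two norms is a $2$-Lipschitz function of the sample. Each has second moment at most $4sr_2$, since the coordinates of $x\pm x'$ are centered and $2$-Lipschitz.

By Lemma S.6(a), for $t\ge1$, each squared norm is within $C(\sqrt{sr_2t}+t)$ of its mean with probability $1-2e^{-t}$. Take a union bound over a $1/4$-net of size at most $9^{r_1}$, and use $r_1\le2r_2$. With $s=\lceil C\nu^4\log(2/\zeta')\rceil$, we obtain $\|\hat\Sigma-\Sigma\|_{\rm op}\le\gamma_0/8$ with probability $1-\zeta'$. Choose $\zeta'$ to be $\zeta/2$ divided by the number of updates.

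*Cost.* Each proximal problem is $1$-strongly convex and $(1+3\kappa^2)$-smooth, and its solution has norm at most $\|\Gamma\|$. Solving it to distance $\gamma_0/\{8(\nu+1)\|\Gamma\|\}$ changes $\hat\Sigma$ by at most $\gamma_0/8$. By Lemma S.6(b), this takes $O(\kappa\log(2\kappa+\|\Gamma\|))$ gradients. A Gaussian tail bound on the $\|\Gamma_i\|$, with total failure probability $\zeta/2$, completes the proof. ∎

## S.3 Auxiliary Lemmas

**Lemma S.5.** Let a compact matrix group act continuously on two Euclidean spaces. Suppose $U$ has an invariant law on the first, and $\Theta$ is a measurable equivariant map to the second. For almost every $\theta$, the law of $U$ given $\Theta(U)=\theta$ is invariant under the stabilizer of $\theta$.

**Proof of Lemma S.5.** Write $U=gU'$, where $U'$ has the law of $U$ and $g$ is an independent Haar element. Given $U'$ and $g\Theta(U')=\theta$, the element $g$ is uniform on a coset $\operatorname{Stab}(\theta)g_0$. This law is invariant under left multiplication by $\operatorname{Stab}(\theta)$. ∎

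The final lemma records standard facts; see Ledoux (2001) and Nesterov (2004).

**Lemma S.6.**

(a) If $g$ is a $\sigma$-Lipschitz function of a standard Gaussian vector, then $\operatorname{Var}g\le\sigma^2$ and $\mathbb P\{|g-\mathbb Eg|>\sigma\sqrt{2t}\}\le2e^{-t}$.

(b) If $h$ is $\mu$-strongly convex and $\beta$-smooth, accelerated gradient descent with these parameters satisfies
$$h(x_t)-\min h\le2e^{-t\sqrt{\mu/\beta}}\,\{h(x_0)-\min h\}.$$
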